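# Nearly exact approximability of the sparse min-max (regret) selecting items problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of choosing $p$ out of $n$ items under $K$ cost scenarios, with the min-max and min-max regret criteria. Kasperski, Kurpisz and Zieliński showed that no constant approximation ratio is possible unless P=NP. We determine, up to a small additive error, how the best ratio depends on the sparsity $\Delta$, the largest number of scenarios in which one item has positive cost. For a large fixed $\Delta$, let $t$ be the largest integer with $C\,t!\ln t\le\Delta$, where $C$ is an absolute constant. For both criteria, no polynomial algorithm has ratio below $t-1$ unless P=NP, or below $t$ unless NP=ZPP. A deterministic polynomial algorithm achieves $t+2+o(1)$, and $t+1+o(1)$ for almost all $\Delta$ on a logarithmic scale. For unrestricted instances, the best ratio is the inverse factorial of $K$ up to an additive constant, provided that randomized algorithms for 3-SAT on formulas of size $N$ need time $2^{N^{\Omega(1)}}$.

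## 1 Preliminaries

An instance consists of a set $U$ of $n$ items, an integer $p\le n$ and a list $\Gamma$ of $K$ scenarios. Scenario $S$ gives item $u$ a nonnegative integer cost $c_u(S)$. A solution is a set $X\subseteq U$ with $|X|=p$. Write $F(X,S)=\sum_{u\in X}c_u(S)$, and let $F^*(S)$ be the least cost of a solution under $S$. The problems Min-max Selecting Items and Min-max Regret Selecting Items ask, respectively, for

$$OPT_1=\min_X\max_{S\in\Gamma}F(X,S),\qquad OPT_2=\min_X\max_{S\in\Gamma}\bigl(F(X,S)-F^*(S)\bigr).$$

An instance is *$\Delta$-sparse* if every item has positive cost in at most $\Delta$ scenarios. Every instance is $K$-sparse. Let $\tau(K)$ be the largest integer whose factorial is at most $K$, so that $\tau(K)\sim\ln K/\ln\ln K$.

**Previous results** Kasperski, Kurpisz and Zieliński [8] proved that neither problem has a constant-factor approximation unless P=NP. Their reduction creates a scenario for every clique of a given size in a graph, and gives no bound on the sparsity. They also gave a deterministic $O(\ln K)$-approximation for the min-max version. Doerr [5] improved this to $O(\ln K/\ln\ln K)$ and found a matching integrality gap. For the regret version we know of no published ratio better than $K$.

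Stronger lower bounds are known for related problems, under assumptions about quasi-polynomial time. They are $\log^{1-\epsilon}K$ for representatives selection [9], $\log^{1-\epsilon}d$ for $d$-dimensional vector scheduling [12], and $\Omega(\log n/\log\log n)$ for directed congestion minimization [3]. For $\Delta$-sparse min-max integer programs with assignment constraints, the ratio $O(\log\Delta/\log\log\Delta)$ is achievable [7, 14].

**Our results** We locate the sparsity at which each ratio becomes hard. There is an absolute constant $C$ such that the following holds for both problems and every sufficiently large integer $t$.

| Sparsity bound | Result |
|---|---|
| $\Delta\le\epsilon\,t!/18$, where $t^{-1/2}\le\epsilon\le1$ | ratio $t+\epsilon$ in deterministic polynomial time |
| $\Delta\ge C\,t!\ln t$ | no ratio below $t$ unless NP=ZPP |
| $\Delta\ge C\,(t+1)!\ln t$ | no ratio below $t$ unless P=NP |

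The last row strengthens the main theorem of [8] under the same assumption. Since consecutive factorials differ by a factor of about $t$, the first two rows determine the best ratio to within $1+o(1)$ for almost all $\Delta$ (Corollary 1). Theorem 5 and Corollary 2 give the consequences in terms of $K$.

Several ingredients come from earlier work. Our test scenarios and tuple game are variants of Feige's partition systems and multi-prover games [6], and label cover was applied to robust selection in [9]. Reducing occurrences by random sampling follows Trevisan [15]. The algorithm combines the linear program of [8] with size-dependent alteration [2] and tail bounds through symmetric polynomials [13]. The main difficulty is that every step must be nearly lossless, since losing a factor $t$ in $\Delta$ costs a whole unit in the ratio.

Throughout, $t$ is an integer larger than a suitable absolute constant.

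## 2 Hardness of approximation of Min-max (Regret) Selecting Items

We begin with a Poisson-type lower bound on a tail probability.

**Lemma 1.** *Let $Y_1,\dots,Y_r$ be independent random variables with values in $\{0,\dots,t-1\}$. Suppose that each mean is at most $t^{-2}$ and that the means sum to $m\le t$. Then, with $c_0=e^{-11}/4$,*

$$\Pr\Bigl[\sum_iY_i\ge t\Bigr]\ge c_0\,\frac{t(m-1)+4}{t!}.$$

*Proof.* We may assume $m>1-4/t$. Put $\kappa=\min\{m,2\}-1/t$. If $m>2$, discard variables until the total mean lies in $[2,2+t^{-2}]$. Write $q(i,w)=\Pr[Y_i=w]$.

Consider an auxiliary experiment that draws pairs $(i,w)$ with $w\ge1$ one at a time. Each draw is made among the pairs whose index $i$ is still unused, with probability proportional to $w\,q(i,w)$. The experiment stops when the drawn values $w$ sum to at least $t$. There are at most $t$ draws, so the normalizing sum is always at least $\kappa$.

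Let $I$ be a set of $k$ pairs that can be the outcome, let $o(I)$ be the number of orders in which it can be drawn, and let $q(I)=\prod_{(i,w)\in I}q(i,w)$. As $\kappa\le2$, the probability of the outcome $I$ is at most

$$o(I)\,2^{t-k}\Bigl(\prod_{(i,w)\in I}w\Bigr)\kappa^{-t}q(I).\tag{1}$$

The first $k-1$ values sum to at most $t-1$, and $w\le2^{w-1}$. Hence $\prod w\le t\,2^{t-k}$. If $k<t$, the factor preceding $\kappa^{-t}$ in (1) is therefore at most $t\,k!\,4^{t-k}\le4\,t!$. If $k=t$, then either all values equal 1, or exactly one is larger and it is drawn last. In both cases that factor is at most $t!$. Summing over the outcomes gives $\sum_Iq(I)\ge\kappa^t/(4\,t!)$.

For each $I$, consider the event that $Y_i=w$ for all $(i,w)\in I$ and all other variables are zero. Its probability is at least $q(I)\prod_i(1-\mathbf E Y_i)\ge e^{-5}q(I)$. These events are disjoint, and each implies $\sum_iY_i\ge t$.

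It remains to check that $\kappa^t\ge e^{-6}(t(m-1)+4)$. For $m\le2$ this follows from the tangent to $z^t$ at $z=1-5/t$. For $m>2$ it follows from $\kappa^t\ge t^2$. □

A *game* consists of a biregular bipartite multigraph $(A,B,E)$, a nonempty label set $\Sigma_v$ for every vertex $v$, and a map $\pi_e:\Sigma_a\to\Sigma_b$ for every edge $e=(a,b)$. A labeling $(\sigma_v)$ satisfies $e$ if $\pi_e(\sigma_a)=\sigma_b$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We write $E(b)$ for the set of edges at $b\in B$, and $D$ for its size.

**Theorem 1** (known). *A 3-SAT formula of size $N$ can be reduced to a game that has value 1 if the formula is satisfiable and value at most $\epsilon$ otherwise, in each of the following ways.*

*(a) [1, 6, 11] For fixed $\epsilon$, in polynomial time. The graph is simple, the maps are surjective, and the degrees and label sets have size $\epsilon^{-O(1)}$.*

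*(b) [10], see also [12, Theorem 2.8]. For $\epsilon\ge1/N$, in time polynomial in $N$ and the output size. There are $N^{1+o(1)}\epsilon^{-O(1)}$ edges, and the label sets have size at most $2^{\epsilon^{-O(1)}}$.*

*(c) [4, Corollary 1.4] For $\epsilon=(\ln N)^{-5}$, in polynomial time.*

The games in (c) are parallel repetitions of those in (b), so they are biregular as well.

Given a game, let the items be the pairs $(a,\sigma)$ with $a\in A$ and $\sigma\in\Sigma_a$, and put $p=|A|$. We use two kinds of scenarios.

- The *group scenario* of $a\in A$ gives cost 1 to the items at $a$ and cost 0 to the rest.
- For $b\in B$ and $f:\Sigma_b\to E(b)$, the *test scenario* $S_{b,f}$ charges $(a,\sigma)$ the number of edges $e=(a,b)$ with $f(\pi_e(\sigma))=e$.

If a labeling satisfies all edges, the solution $\{(a,\sigma_a):a\in A\}$ costs exactly 1 in every such scenario. Indeed, in $S_{b,f}$ only the edge $f(\sigma_b)$ contributes.

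Call $X\subseteq U$ *light* if $|X|\le p$ and $X$ has fewer than $t$ items at each $a\in A$. For $e=(a,b)$ and $x\in\Sigma_b$, let $w_X(e,x)$ be the number of items $(a,\sigma)\in X$ with $\pi_e(\sigma)=x$. Then

$$F(X,S_{b,f})=\sum_{x\in\Sigma_b}w_X(f(x),x).\tag{2}$$

Call the game *spread* if, for every light $X$ and all lists $L_b\subseteq\Sigma_b$ of size at most $t^3$,

$$\sum_{b\in B}\ \sum_{e\in E(b)}\ \sum_{x\in L_b}w_X(e,x)\le\frac{2|E|}{t}.\tag{3}$$

Let $X$ be light and let $f$ be uniformly random. The terms of (2) are then independent and smaller than $t$. Their means sum to less than $t$, and by biregularity this sum averages $|X|/p$ over $b\in B$. Call $x$ *heavy* at $b$ if its term has mean above $t^{-2}$, and let $m_b$ be the total mean of the other terms. There are fewer than $t^3$ heavy labels at each $b$. In a spread game, (3) therefore gives

$$\frac1{|B|}\sum_{b\in B}m_b\ge\frac{|X|}{p}-\frac2t.\tag{4}$$

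We obtain spread games in two ways. The second keeps the degree on the side $A$ equal to $t$.

Given a game $\mathcal G=(A,B,E)$ as in Theorem 1(a), define its *tuple game* as follows. The left vertices are all tuples $(e_1,\dots,e_t)\in E(b)^t$, for $b\in B$. Write $e_i=(a_i,b)$. A label of this tuple is a sequence $(\sigma_1,\dots,\sigma_t)\in\prod_i\Sigma_{a_i}$ such that all $\pi_{e_i}(\sigma_i)$ are equal, and $\sigma_i=\sigma_j$ whenever $e_i=e_j$. Such labels exist by surjectivity. The right vertices are the elements of $A$, with their old label sets. The $i$-th edge of the tuple leads to $a_i$ and maps the label to $\sigma_i$. This game is biregular, and it has value 1 if $\mathcal G$ does.

**Lemma 2.** *(i) Every game of value at most $t^{-5}$ is spread. (ii) If $\mathcal G$ has value at most $t^{-10}$, then its tuple game is spread.*

*Proof.* (i) Label each $a$ by a random item of $X$ at $a$, and each $b$ by a random member of $L_b$, choosing arbitrarily when there is none. The expected number of satisfied edges is at least $t^{-4}$ times the left side of (3). That side is thus at most $|E|/t$.

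(ii) The lists $L_a$ now belong to the vertices $a\in A$. Say that edges $e=(a,b)$ and $e'=(a',b)$ *clash* if $\pi_e(L_a)\cap\pi_{e'}(L_{a'})\ne\emptyset$. Let $\zeta$ be the probability that two independent random edges at a random $b$ clash.

Label each $a$ by a random member of $L_a$. Independently, label each $b$ by choosing a random edge $e'=(a',b)$ and projecting a random member of $L_{a'}$. Empty lists are again treated arbitrarily. This satisfies an expected fraction at least $\zeta t^{-6}$ of the edges of $\mathcal G$, so $\zeta\le t^{-4}$. Hence at most a $t^{-2}$ fraction of the tuples have a clash between two positions.

Let $p$ be the number of tuples, so that the tuple game has $tp$ edges. An item at a clash-free tuple contributes at most 1 to (3). The items at any other tuple contribute at most $t^2$ together. The total is at most $2p$, as required. □

We now select few enough test scenarios to make the instance sparse.

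**Theorem 2.** *Given a game whose label sets have size at most $s$, where $s\ge t$, one can construct at random an $O(t!\ln s)$-sparse instance with $K=O(t!\,|A|\ln s)$, in time polynomial in $t!$, $s$ and the size of the game, such that*

*(i) if the game has value 1, then $OPT_1\le1$;*

*(ii) if the game is spread, then $OPT_1\ge t$ with probability at least $4/5$.*

*Proof.* Take all group scenarios and $M=\lceil3\,t!\,p\ln s/c_0\rceil$ independent test scenarios, each with uniformly random $b$ and $f$. Put $\lambda=M/p$. Call an item *overloaded* if it has positive cost in more than $2\lambda$ of the test scenarios. Set the costs of the overloaded items to zero in all test scenarios. The instance is now $(2\lambda+1)$-sparse, and (i) holds because no cost has increased.

Suppose that the game is spread, and consider the original costs. Let $X$ be light with $|X|\ge(1-1/t)p$. By (4), the average of $t(m_b-1)+4$ is at least 1. By Lemma 1 and (2), a random test scenario charges $X$ at least $t$ with probability at least $c_0/t!$. There are at most $(es)^p\le s^{2p}$ light sets. So, except with probability $s^{2p}e^{-c_0M/t!}\le1/10$, every such $X$ is charged at least $t$ by some sampled scenario.

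The expected cost of a fixed item in a random test scenario is $\deg(a)/(|B|D)=1/p$. By the Chernoff bound, the item is overloaded with probability at most $e^{-\lambda/3}$. The expected number of overloaded items is thus at most $ps\,e^{-\lambda/3}\le p/(10t)$. With probability at least $9/10$ there are at most $p/t$ of them.

Assume that both good events occur, and let $X$ be a solution. If $X$ is not light, a group scenario charges it at least $t$. Otherwise, its items that are not overloaded form a light set of size at least $(1-1/t)p$. Their costs were not changed, so some test scenario charges them at least $t$. □

The union bound in this proof ranges over whole solutions. With the tuple game it can be applied at each right vertex separately, which removes the randomness at the price of a factor $t$.

**Theorem 3.** *For every fixed sufficiently large $t$, it is NP-hard to distinguish $OPT_1\le1$ from $OPT_1\ge t$ on $O((t+1)!\ln t)$-sparse instances with costs in $\{0,1\}$.*

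*Proof.* Apply Theorem 1(a) with $\epsilon=t^{-10}$ and pass to the tuple game. Its left degree is $t$ and its right degree is $D=t^{O(t)}$. Its right label sets have size at most some $s$ with $t\le s=t^{O(1)}$.

Fix a right vertex $b$. A *pattern* is a function $w:E(b)\times\Sigma_b\to\{0,\dots,t-1\}$ such that the numbers $D^{-1}\sum_ew(e,x)$, for $x\in\Sigma_b$, are at most $t^{-2}$ and have their sum in $[1-2/t,2]$. There are at most $\binom{Ds+2D}{2D}\le s^{4D}$ patterns. Say that $f$ *hits* $w$ if $\sum_xw(f(x),x)\ge t$. By Lemma 1, a random $f$ hits a given pattern with probability at least $2c_0/t!$.

Draw $M=\lceil3\,t!\,D\ln s/c_0\rceil$ random functions. Some pattern is missed by all of them with probability at most $s^{4D}s^{-6D}<1/2$. Some pair $(e,x)$ has $f(x)=e$ for more than $2M/D$ of them with probability at most $Ds\,e^{-M/(3D)}<1/2$. So there is a family $\mathcal F_b$ for which neither event occurs. As $t$ is fixed, exhaustive search finds it in constant time.

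Take all group scenarios and all $S_{b,f}$ with $f\in\mathcal F_b$. Each item has positive cost in at most $1+2tM/D=O((t+1)!\ln t)$ of them. Parallel edges of the tuple game carry the same map, so all costs are 0 or 1. A satisfiable formula gives $OPT_1\le1$.

If the formula is unsatisfiable, the game is spread by Lemma 2(ii). A solution that is not light costs at least $t$ in a group scenario. For a light solution $X$, (4) gives a vertex $b$ with $m_b\ge1-2/t$. Set $w_X(\cdot,x)$ to zero for the heavy labels $x$, and then for further labels, one at a time, until the total mean is at most 2. The result is a pattern. Some $f\in\mathcal F_b$ hits it, and $F(X,S_{b,f})\ge t$ by (2). □

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for every sufficiently large integer $t$, neither Min-max Selecting Items nor Min-max Regret Selecting Items has a polynomial algorithm with ratio smaller than $t$*

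*(i) on $\lfloor C\,(t+1)!\ln t\rfloor$-sparse instances, unless P=NP;*

*(ii) on $\lfloor C\,t!\ln t\rfloor$-sparse instances, unless NP=ZPP.*

*Proof.* Consider the min-max problem first. Part (i) follows from Theorem 3. For (ii), combine Theorem 1(a) for $\epsilon=t^{-5}$, Lemma 2(i), and Theorem 2 with $s=t^{O(1)}$. Accept the formula if the algorithm returns a solution of maximum cost below $t$. Satisfiable formulas are always accepted, and unsatisfiable ones are rejected with probability at least $4/5$. Thus NP $\subseteq$ coRP, which implies NP=ZPP.

For the regret problem we use the dummy items of [8]. Add $p$ items that cost 0 in all existing scenarios. Add one scenario in which they cost $t$ and the original items cost 0. Now $F^*(S)=0$ for every $S$, and a solution containing a dummy item has regret at least $t$. Both the gap and the sparsity bound are preserved. □

**Theorem 5.** *The following statements hold for both problems, for guarantees valid at all sufficiently large $K$.*

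*(i) Unless NP=ZPP, no polynomial algorithm has ratio $(1-\epsilon)\ln K/\ln\ln K$ for a fixed $\epsilon>0$.*

*(ii) Suppose that, for some $\delta>0$, 3-SAT has no randomized algorithm with running time $2^{O(N^\delta)}$. Then there is a constant $c$ such that no polynomial algorithm has ratio $\tau(K)-c$.*

*Proof.* In both parts we apply Lemma 2(i) and Theorem 2, add dummy items in the regret case, and pad $\Gamma$ with zero scenarios.

(i) Use Theorem 1(c) and $t=\lfloor h\ln N/\ln\ln N\rfloor$ for a fixed integer $h$. Since $t!\le N^h$, the reduction is polynomial. We can take $K=N^{h+h_0}$ with $h_0$ independent of $h$. Then $t\sim\frac{h}{h+h_0}\ln K/\ln\ln K$, and a large $h$ gives the claim.

(ii) Use Theorem 1(b) with $\epsilon=t^{-5}$ and $t=\lceil N^\alpha\rceil$. For a small enough fixed $\alpha>0$, the reduction takes time $2^{O(N^\delta)}$. It creates at most $t!\,N^2t^{O(1)}$ scenarios, so we can take $K=(t+c-1)!$ for a constant $c$ depending on $\alpha$. Then $\tau(K)-c<t$, and the algorithm would decide 3-SAT in randomized time $2^{O(N^\delta)}$. □

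## 3 Approximation algorithm for Min-max (Regret) Selecting Items

We treat the two criteria together. For the min-max criterion put $a_u(S)=c_u(S)$ and $b_u(S)=0$. For the regret criterion let $\theta_S$ be the $p$-th smallest cost under $S$, and put

$$a_u(S)=\max\{c_u(S)-\theta_S,0\},\qquad b_u(S)=\max\{\theta_S-c_u(S),0\}.$$

In the latter case $F^*(S)=p\theta_S-\sum_ub_u(S)$. Hence, for either criterion, the objective of a solution $X$ under $S$ is

$$L(X,S)=\sum_{u\in X}a_u(S)+\sum_{u\notin X}b_u(S).$$

We use this notation for sets of any size. For an integer $T\ge0$ consider

$$LP(T):\quad\sum_ux_u=p,\qquad\sum_u\bigl(a_u(S)x_u+b_u(S)(1-x_u)\bigr)\le T\quad(S\in\Gamma),\qquad x\in[0,1]^U.$$

We also require $x_u=0$ if some $a_u(S)$ exceeds $T$, and $x_u=1$ if some $b_u(S)$ exceeds $T$. The least $T^*$ for which this program is feasible is at most the optimum. If $T^*=0$, any rounding of the fractional coordinates that preserves their sum is optimal. Otherwise we divide all costs by $T^*$.

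**Algorithm 1**

1. Find $T^*$ by binary search, scale the costs, and take a feasible point $x$.
2. Let $Y=\{u:x_u\ge1/2\}$ and $q=\bigl||Y|-p\bigr|$. If $q=0$, return $Y$.
3. If $|Y|<p$, put $V=\{u\notin Y:x_u>0\}$, $y_u=x_u$ and $d_u(S)=a_u(S)$. If $|Y|>p$, put $V=\{u\in Y:x_u<1\}$, $y_u=1-x_u$ and $d_u(S)=b_u(S)$.
4. Scale $y$ down so that $\sum_{u\in V}y_u=q$.
5. Choose $Z\subseteq V$ with $|Z|=q$ by Lemma 3 below, and return the symmetric difference $Y\triangle Z$.

Step 4 is possible because $\sum_ux_u=p$ implies $\sum_{u\in V}y_u\ge q$. The rounding in Step 5 uses the elementary symmetric polynomials $e_j$. They satisfy

$$e_j(z)\ge\sum_iz_i-(j-1)\qquad\text{for }z\in[0,1]^r.\tag{5}$$

Indeed, both sides are multilinear and the inequality is clear on $\{0,1\}^r$. If the $z_i$ are independent and nonnegative with total mean $\mu$, then $\mathbf E\,e_j(z)\le\mu^j/j!$.

**Lemma 3.** *Let $\epsilon\in[t^{-1/2},1]$ be rational, and let $\Delta\le\epsilon\,t!/18$. Let $y\in[0,1/2]^V$ have integer sum $q$. Let $d_u(S)\in[0,1]$, where each $u$ has $d_u(S)>0$ for at most $2\Delta$ scenarios. Suppose that numbers $\beta_S\ge0$ satisfy*

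$$\beta_S/2+\sum_ud_u(S)y_u\le1\quad\text{for all }S.\tag{6}$$

*Then a set $Z\subseteq V$ with $|Z|=q$ and $\beta_S+\sum_{u\in Z}d_u(S)\le t+\epsilon$ for all $S$ can be found deterministically, in time polynomial in $t$ and the input size.*

*Proof.* Put $\eta=\epsilon/2$. Sample each $u$ independently with probability $(1+1/t)y_u$, and let $\xi_u$ be its indicator.

Fix $S$ and write $d_u=d_u(S)$. Let $k=t$ if $\beta_S\le\eta$, and $k=t-2$ otherwise. Since $\beta_S\le2$, it suffices to reduce the cost of the sample under $S$ to at most $k+\eta$.

Call $u$ *small* if $0<d_u\le1/2$, and *large* if $d_u>1/2$. If the sampled small items cost more than $k$ in total, mark all of them. Then mark sampled large items one at a time, while the unmarked sampled items cost more than $k+\eta$. This process reaches the required bound.

If $j\ge1$ large items are marked, then $\sum_ud_u\xi_u>k+\eta+(j-1)/2\ge k+j\eta$. If a small item $u$ is marked, then the other small items have $\sum_v2d_v\xi_v>2k-1$. By (5), the number of items marked for $S$ is therefore at most

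$$H_S=\frac1\eta\,e_{k+1}\bigl((d_u\xi_u)_{u\in V}\bigr)+\sum_{u\text{ small}}\xi_u\,e_{2k-1}\bigl((2d_v\xi_v)_{v\text{ small},\,v\ne u}\bigr).$$

Let $\mu=\sum_ud_u\mathbf E\xi_u$ and $\nu_S=\sum_{u:d_u>0}\mathbf E\xi_u$. Then $\mu\le\nu_S$, and (6) gives $\mu\le(1+1/t)(1-\beta_S/2)$. We have

$$\mathbf EH_S\le\nu_S\left(\frac{\mu^k}{\eta\,(k+1)!}+\frac{(2\mu)^{2k-1}}{(2k-1)!}\right).$$

If $k=t$, then $\mu^k\le e$. If $k=t-2$, then $\mu^k\le e^{1-\eta(t-2)/2}\le e/(t(t+1))$, because $\eta\ge t^{-1/2}/2$. In both cases the first fraction is at most $e/(\eta(t+1)!)$. The second is at most $e^24^t/(2t-5)!\le1/(10\,(t+1)!)$. Thus $\mathbf EH_S\le6\nu_S/(\epsilon(t+1)!)$.

Sparsity gives $\sum_S\nu_S\le2\Delta(1+1/t)q\le3\Delta q$, so $\sum_S\mathbf EH_S\le q/t$. Consequently

$$\Psi(\xi)=\sum_u\xi_u-\sum_SH_S(\xi)$$

has expectation at least $q$. This polynomial is multilinear, and it can be evaluated at rational points in polynomial time by the usual recurrence for $e_j$. Fix the variables one at a time without decreasing the conditional expectation. We obtain a sample with $\Psi\ge q$. Carry out the marking separately for each scenario and delete all marked items. At least $q$ items remain, and any $q$ of them form the required set. □

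**Theorem 6.** *Let $t$ be sufficiently large and let $\epsilon\in[t^{-1/2},1]$ be rational. On $\Delta$-sparse instances with $\Delta\le\epsilon\,t!/18$, Algorithm 1 is a deterministic $(t+\epsilon)$-approximation algorithm for both problems. Its running time is polynomial in $t$ and the input size.*

*Proof.* Put $\beta_S=L(Y,S)$. By the definition of $Y$,

$$\beta_S/2\le\sum_{u\in Y}a_u(S)x_u+\sum_{u\notin Y}b_u(S)(1-x_u).$$

The sum $\sum_{u\in V}d_u(S)y_u$ is bounded by the remaining terms of the LP constraint for $S$, so (6) holds. In particular $\beta_S\le2$, which settles the case $q=0$.

We have $y_u\le1/2$, and the coordinates fixed in the LP ensure that $d_u(S)\le1$ on $V$. For every $Z\subseteq V$ of size $q$, the set $Y\triangle Z$ is a solution and

$$L(Y\triangle Z,S)\le\beta_S+\sum_{u\in Z}d_u(S).$$

It remains to check the sparsity condition of Lemma 3. It holds when $d=a$, because $a_u(S)>0$ implies $c_u(S)>0$. It is trivial when $d=b=0$.

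The last case is the regret criterion with $d=b$. Here we omit from Step 5 every scenario with $q\theta_S\le2$, since for it $L(Y\triangle Z,S)\le4$ whatever $Z$ is chosen. In a remaining scenario, each item with $c_u(S)=0$ has $d_u(S)=\theta_S>2/q$. By (6), these items have total $y$-weight below $q/2$. Hence the items with $c_u(S)>0$ have weight above $q/2$. Summed over all scenarios, this weight is at most $\Delta q$. So at most $2\Delta$ scenarios remain, and Lemma 3 applies. □

For either problem, let $\rho(\Delta)$ be the infimum of the ratios achievable in deterministic polynomial time on $\Delta$-sparse instances.

**Corollary 1.** *Let $\Delta$ be sufficiently large, and let $t$ be the largest integer with $C\,t!\ln t\le\Delta$. Then $\rho(\Delta)\ge t-1$ unless P=NP, and $\rho(\Delta)\ge t$ unless NP=ZPP. Unconditionally,*

$$\rho(\Delta)\le t+2+t^{-1/2},\qquad\text{and}\qquad\rho(\Delta)\le t+1+\frac1{\ln t}\quad\text{if }\Delta\le\frac{(t+1)!}{18\ln t}.$$

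*The last condition holds for a set of $\Delta$ of logarithmic density 1.*

*Proof.* The lower bounds are Theorem 4, applied with $t-1$ and with $t$. For the first upper bound, note that $\Delta<C(t+1)!\ln(t+1)\le t^{-1/2}(t+2)!/18$, and apply Theorem 6 with $t+2$. For the second, apply it with $t+1$. Finally, the values of $\ln\Delta$ belonging to a given $t$ form an interval of length about $\ln t$. The last condition fails only on a subinterval of length $O(\ln\ln t)$. □

**Corollary 2.** *For all sufficiently large $K$, both problems have a deterministic polynomial $(\tau(K)+3)$-approximation algorithm. Under the hypothesis of Theorem 5(ii), this is optimal up to an additive constant.*

*Proof.* Apply Theorem 6 with $\Delta=K$, $t=\tau(K)+2$ and $\epsilon=1$. □

## 4 Concluding remarks

The constant-factor hardness of [8] already holds at bounded sparsity, and the sparsity needed to exclude ratios below $t$ is $t!$ up to a small polynomial factor in $t$. Both criteria obey the same bounds. The min-max lower bounds also apply to problems that contain selection as a special case, such as 0-1 knapsack and minimum matroid base.

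Two questions remain. First, even assuming NP$\ne$ZPP, Corollary 1 leaves an interval of length about 1 for most $\Delta$, and about 2 for the rest. Second, a deterministic version of Theorem 2 would give Theorem 4(ii) and Theorem 5(i) under P$\ne$NP.
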